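# How Many Inducing Points Does a Deep Tensor Markov Gaussian Process Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep tensor Markov Gaussian process (DTMGP) replaces every layer of a deep Gaussian process by a sparse-grid expansion with $m$ inducing points. At depth $H$ its sample paths converge only at the rate $m^{-2^{-H}}$, which suggests that $n$ observations call for $n^{2^{H-1}}$ inducing points. We ask how many are needed before no statistical test can tell the two models apart. For the Laplace kernel we obtain two answers, with sharp exponents. (1) For all depths at once, and for every likelihood, $n^{3/2+\epsilon}$ points suffice in width $d\ge2$ and $n^{2+\epsilon}$ suffice in width one. A single noise-free layer already requires these exponents. (2) In width one with Gaussian noise, the threshold at depth $H$ is $n^{2^{H+1}/(2^H+4)}$, that is, $n^{2/3},\,n,\,n^{4/3},\,n^{8/5},\dots$.

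## 1 Introduction

A surrogate for a stochastic simulator is judged by the distribution of what it generates. Ding, Tuo and Shahrampour (2024), hereafter DTS, build such surrogates from deep Gaussian processes (DGPs) with tensor Markov kernels. They replace each layer by its conditional mean given $m$ inducing points on a sparse grid. The resulting DTMGP is a network with independent Gaussian weights in which few activations are non-zero at any input.

Their approximation theory concerns sample paths. At depth $H$ it bounds the root mean square distance to the DGP by $m^{-2^{-H}}$, up to logarithms, so it supports only rather shallow models. This rate cannot be improved (Proposition 1): each layer is as rough as Brownian motion and takes the square root of the error it receives. Matching the law of $n$ noisy responses by this route takes about $n^{2^{H-1}}$ inducing points.

Likelihoods and posteriors, however, depend only on laws, as do the Kolmogorov–Smirnov comparisons in the experiments of DTS. We therefore ask: *how large must $m$ be before no test based on $n$ observations can distinguish the DTMGP from the DGP, and how does the answer depend on depth?*

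Our first result is that the exponent needed by one noise-free layer serves every depth. The roughness that amplifies pathwise errors also keeps the hidden points apart, and it makes the network forget errors committed more than a logarithmic number of layers earlier. Our second result gives the exact exponent at each depth for scalar layers observed with noise. It increases from $2/3$ towards $2$. In that setting this quantifies the effect of low rank on the likelihood, which DTS leave for further study.

Section 2 discusses earlier work and Section 3 defines the models. The results are in Section 4 and their limitations in Section 5. The Appendix contains the proofs of the theorems.

## 2 Literature Review

DGPs were introduced by Damianou and Lawrence (2013). The expansion of DTS has since been used for deep kernel learning and Bayesian deep learning (Zhao et al., 2025, 2026). The closest approximation theorem is the pathwise bound in the supplement of DTS. Broukal, Feischl and Osborne (2026) prove pathwise bounds for wavelet compression of a different, smoother class of DGPs, also by propagating errors from layer to layer.

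For a single layer, Stein (2014) shows that low-rank approximations can distort the likelihood. Burt, Rasmussen and van der Wilk (2020) bound the number of inducing variables needed by variational regression. Stephenson, Allison and Pyzer-Knapp (2022) use indistinguishability in total variation to certify approximate samplers. These works compare Gaussian laws, whereas the laws here are not Gaussian once $H\ge2$.

The images of $n$ inputs under successive layers form a Markov chain. Dunlop et al. (2018) study DGPs from this viewpoint. Ergodicity for fixed $n$ was proved for iterated Brownian motion by Curien and Konstantopoulos (2014), and for squared exponential layers below a critical bandwidth by Kozdoba and Mannor (2026). Our argument needs a rate whose prefactor is polynomial in $n$, which those results do not give.

Several of our tools are borrowed. Negative powers of distances serve as Lyapunov functions in Curien and Konstantopoulos (2014). Deducing mixing of densities from the two-point chain is an idea of Dolgopyat, Kaloshin and Koralov (2004). Trading a one-step error against a mixing time is standard (Mitrophanov, 2005). Lemma 1(a) is a matrix form of sectorial local nondeterminism (Khoshnevisan and Xiao, 2007). Second-moment bounds on likelihood ratios and quadratic tests are classical (Ingster and Suslina, 2003).

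## 3 DGP Models

### 3.1 Deep Gaussian Processes

Fix a width $d\ge1$ and constants $\theta>0$ and $0<\kappa<1/2$. Let $G^{(1)},G^{(2)},\dots$ be independent copies of a continuous random map $G:[0,1]^d\to\mathbb R^d$. The coordinates of $G$ are independent centred Gaussian processes with the Laplace kernel
$$k(x,x')=\exp(-\theta\|x-x'\|_1),$$
which is the tensor Markov kernel used in the experiments of DTS.

A sparse grid lies in the unit cube and a Gaussian output need not, so we place a link between layers. Put $I=(\kappa,1-\kappa)$ and $\psi(u)=\kappa+(1-2\kappa)/(1+e^{-u})$, applied coordinatewise. The DGP is
$$f^{(H)}=G^{(H)}\circ\psi\circ G^{(H-1)}\circ\cdots\circ\psi\circ G^{(1)}.\tag{1}$$
The inputs $\mathbf X=(X_1,\dots,X_n)$ are independent of the layers and i.i.d. with the uniform law $\omega$ on $I^d$. We write $F(\mathbf X)=(F(X_1),\dots,F(X_n))$.

### 3.2 Hierarchical Expansion

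Let $g$ be the process with kernel $k$ in dimension one. For $j\ge1$ and odd $i<2^j$, let $Z_{j,i}$ be the standardized residual of $g(i2^{-j})$ given the values of $g$ at the dyadic points of lower level in $(0,1)$. Put $\phi_{j,i}(t)=\mathbb E[g(t)Z_{j,i}]$. By the Markov property the $Z_{j,i}$ are independent, and on $(0,1)$
$$\phi_{1,1}(t)=e^{-\theta|t-1/2|},\qquad \phi_{j,i}(t)^2\le C2^{-j}\,\mathbf 1\{|t-i2^{-j}|<2^{-j}\}.\tag{2}$$

The hierarchical features in dimension $d$ are the tensor products $\phi_{\mathbf j,\mathbf i}$, and each coordinate of $G$ equals $\sum Z_{\mathbf j,\mathbf i}\phi_{\mathbf j,\mathbf i}$ with i.i.d. standard normal weights. The level-$l$ expansion $\tilde G$ keeps the terms with $|\mathbf j|=j_1+\dots+j_d\le l+d-1$. It is the conditional mean of $G$ given its values on the level-$l$ sparse grid, which has $m\asymp2^ll^{d-1}$ points (DTS). We put $\delta=2^{-l}$ and note that $1/\delta\le 2m$. The DTMGP $\mathcal T^{(H)}$ is (1) with every $G^{(h)}$ replaced by $\tilde G^{(h)}$.

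**Proposition 1.** *For fixed $H$ and $m\to\infty$, $\|f^{(H)}(X_1)-\mathcal T^{(H)}(X_1)\|=m^{-2^{-H}+o(1)}$ in probability.*

## 4 Accuracy of DTMGP in Distribution

### 4.1 A Bound Uniform in Depth

Let $\mathrm{TV}_H$ be the total variation distance between the laws of $(\mathbf X,f^{(H)}(\mathbf X))$ and $(\mathbf X,\mathcal T^{(H)}(\mathbf X))$. The two error probabilities of the best test between the models sum to $1-\mathrm{TV}_H$.

**Theorem 1.** *Put $\gamma=2$ if $d=1$ and $\gamma=3/2$ if $d\ge2$. Let $\epsilon>0$.*

*(a) There is a constant $C$, depending only on $\epsilon,d,\theta,\kappa$, such that for all $n$ and $l$*
$$\sup_{H\ge1}\mathrm{TV}_H\le C\,\frac{n^{\gamma}}{m^{1-\epsilon}}.$$

*(b) If $n\to\infty$ and $m\le n^{\gamma-\epsilon}$, then $\mathrm{TV}_1\to1$.*

The uniformity in $H$ rests on a property of the exact DGP. For $\mathbf x\in(I^d)^n$ with $n\ge2$, define the separations
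$$s_i(\mathbf x)=\sum_{a=1}^d\min_{j\ne i}|x_{ia}-x_{ja}|,\qquad s_*(\mathbf x)=\min_i s_i(\mathbf x).$$

**Theorem 2.** *There are $C$ and $\rho<1$, depending only on $d,\theta,\kappa$, such that for all $n\ge2$, $H$, $\mathbf x$ and $\mathbf x'$*
$$\mathrm{TV}\big(f^{(H)}(\mathbf x),f^{(H)}(\mathbf x')\big)\le Cn\rho^H\big(s_*(\mathbf x)^{-d/4}+s_*(\mathbf x')^{-d/4}\big).$$

Thus $n$ polynomially separated inputs are forgotten after $O(\log n)$ layers.

### 4.2 Noisy Observations

Noise hides small scales and can lower the requirement. Fix $\sigma>0$ and let $Y_i=F(X_i)+\sigma\xi_i$ with independent standard normal $\xi_i$. Let $\mathrm{TV}^\sigma_H$ be the distance between the laws of $(\mathbf X,\mathbf Y)$ under $F=f^{(H)}$ and under $F=\mathcal T^{(H)}$.

**Theorem 3.** *Let $d=1$, fix $H\ge1$ and $\epsilon>0$, and put*
$$\gamma_H=\frac{2^{H+1}}{2^H+4}.$$
*As $n\to\infty$, $\mathrm{TV}_H^\sigma\to0$ if $m\ge n^{\gamma_H+\epsilon}$, and $\mathrm{TV}_H^\sigma\to1$ if $m\le n^{\gamma_H-\epsilon}$.*

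The exponent has a simple reading. About $n^2/m$ pairs of inputs share a grid interval. Truncating the first layer changes the covariance of such a pair of outputs by about $m^{-2^{1-H}}$. The change becomes detectable when $(n^2/m)\,m^{-2^{2-H}}$ is large. The main work is to show that no other statistic does better.

**Example 1.** For scalar layers with noise, the table compares the exponent of $n$ obtained from the pathwise bound with the true one.

| Depth $H$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| From the pathwise bound | 1 | 2 | 4 | 8 | 16 | $\infty$ |
| True exponent $\gamma_H$ | 2/3 | 1 | 4/3 | 8/5 | 16/9 | 2 |

At depth one, a rank far below $n$ reproduces the law of the data. From depth three on, the expansion needs more inducing points than observations.

### 4.3 Bayesian Inference

**Corollary 1.** *Let $\mathbf Y$ be generated from $(\mathbf X,F(\mathbf X))$ by any likelihood, which may ignore some inputs so that they serve as test points. Let $\Pi,\tilde\Pi$ be the posterior laws of $F(\mathbf X)$ under the DGP and the DTMGP. Let $p,\tilde p$ be the marginal densities of the data. For data drawn from the DGP model,*
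$$\mathbb E\,\mathrm{TV}(\Pi,\tilde\Pi)\le2\,\mathrm{TV}_H,\qquad \mathbb E\,|\tilde p/p-1|\le2\,\mathrm{TV}_H.$$

*Proof.* The joint laws $p\Pi$ and $\tilde p\tilde\Pi$ are at distance $\mathrm{TV}_H$, so $\mathrm{TV}(p,\tilde p)\le\mathrm{TV}_H$. This gives the second bound. The first follows from $\mathrm{TV}(p\Pi,p\tilde\Pi)\le\mathrm{TV}(p\Pi,\tilde p\tilde\Pi)+\mathrm{TV}(\tilde p,p)$. ∎

## 5 Conclusions and Discussion

Depth destroys the pathwise accuracy of the hierarchical expansion, but its accuracy in law holds uniformly in depth. For scalar layers with noise, depth gradually removes the protection that the noise gives.

Two exponents remain undetermined when $d\ge2$. Theorem 1 shows that $3/2$ is the best exponent valid for all depths, but not that it is needed at each individual depth $H\ge2$. We also do not have the analogue of Theorem 3. Our constants depend on the width. Corollary 1 concerns exact posteriors, averaged over the prior predictive law, and does not cover the further error of mean-field variational inference.

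# Appendix

Constants $c,C>0$ may depend on $d,\theta,\kappa$ and on parameters fixed in the statement being proved. We write $A\lessapprox B$ if $A\le C_\epsilon\delta^{-\epsilon}B$ for every $\epsilon>0$. We use two known results.

**(F1)** If $\Sigma\succ0$ and $\Sigma'\succeq0$, then
$$\mathrm{TV}(N(0,\Sigma),N(0,\Sigma'))\le\tfrac32\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F$$
(Devroye, Mehrabian and Reddad, 2018, Theorem 1.1). For singular $\Sigma'$ the right side exceeds one.

**(F2)** Let a Markov kernel $P$ and a function $V\ge c>0$ satisfy $PV\le V/2+C$. Suppose that on each sublevel set of $V$ the laws $P(x,\cdot)$ dominate a common non-zero measure. Then there are a probability $\pi$ and constants $C'$ and $\rho<1$ such that $|P^L\chi-\pi(\chi)|\le C'\rho^{2L}V$ whenever $|\chi|\le V$ (Hairer and Mattingly, 2011, Theorem 1.2).

## A Covariance and Separation Estimates

Let $K$ and $\tilde K$ be the covariance matrices of one coordinate of $G(\mathbf x)$ and of $\tilde G(\mathbf x)$. Put $R=K-\tilde K\succeq0$.

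Call an open dyadic box of volume $\delta$ a *cell*. Cells come in at most $Cl^{d-1}$ shapes. Each discarded feature vanishes on $I^d$ outside one cell. Summing (2) over $|\mathbf j|\ge l+d$ therefore gives
$$|R_{ij}|\le\bar e:=C\delta l^{d-1},\qquad R_{ij}=0\text{ unless }x_i,x_j\text{ share a cell}.\tag{3}$$

In dimension one, for a Brownian motion $B$,
$$g(t)=e^{-\theta t}B(e^{2\theta t}),\qquad \tilde g(t)=e^{-\theta t}\tilde B(e^{2\theta t}).\tag{4}$$
Here $\tilde B$ interpolates $B$ linearly at $0$ and the nodes $e^{2\theta i\delta}$, $1\le i<2^l$, and is constant after the last node. The *grid intervals* between consecutive nodes have length $\asymp\delta$.

The discarded features with $\mathbf j=(l+1,1,\dots,1)$ live on disjoint slabs of width $\delta$. By (4), if $\delta\le\kappa$ and the first coordinate of $x\in I^d$ is at distance $u\delta$ from $\delta\mathbb Z$, the feature of its slab satisfies
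$$\phi(x)^2\ge cu^2\delta.\tag{5}$$

*Proof of Proposition 1.* By (3) and (5), the error after one layer is $\delta^{1/2+o(1)}$ in probability. Suppose the two hidden points $u,\tilde u$ are at $\ell_1$ distance $D\gg\bar e$. Each coordinate of $G(u)-\tilde G(\tilde u)$ is centred normal with standard deviation $(2-2e^{-\theta D})^{1/2}+O(\bar e^{1/2})\asymp\sqrt D$. The outputs are tight and $\psi$ is bi-Lipschitz on bounded sets, so induction on $H$ completes the proof. ∎

**Lemma 1.** *Let $\mathbf x\in(I^d)^n$ with $n\ge2$.*

*(a) $K\succeq c\,\mathrm{diag}(s_1,\dots,s_n)$.*

*(b) If $n=2$, $D=\|x_1-x_2\|_1$ and $\delta\le\kappa$, then $\det K\ge cD$ and $\det\tilde K\ge cD^2/(D+\delta)$.*

*(c) If $U\sim N(0,\Sigma)$ has at most three coordinates, each of variance at most one, then $\psi(U)$ has density at most $C(\det\Sigma)^{-1/2}$.*

*Proof.* Fix a coordinate $a$ and keep only the features with $j_b=1$ for all $b\ne a$. This gives $K\succeq AK_aA$ and $\tilde K\succeq A\tilde K_aA$. Here $K_a,\tilde K_a$ are the one-dimensional matrices, and $A$ is diagonal with entries in $[e^{-\theta d/2},1]$. Averaging over $a$ in (a), and taking the coordinate with the largest difference in (b), reduces both parts to $d=1$.

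(a) Order the points and put $\rho_i=e^{-\theta(x_{i+1}-x_i)}$. The Markov property gives
$$v^TK^{-1}v=v_1^2+\sum_i\frac{(v_{i+1}-\rho_iv_i)^2}{1-\rho_i^2}\le C\sum_i\frac{v_i^2}{s_i}.$$
Ties follow by continuity.

(b) First, $\det K=1-e^{-2\theta D}$. For $\tilde K$, let $J$ be the interval between the two Brownian times in (4), so that $|J|\asymp D$. Summing over grid intervals $J'$ and using Cauchy–Schwarz, the increment of $\tilde B$ over $J$ has variance
$$\sum_{J'}\frac{|J\cap J'|^2}{|J'|}\ge\frac{|J|^2}{|J|+C\delta}.$$
Given this increment, the value at the left end of $J$ has variance at least one, because $B(1)$ is independent of $\tilde B-B(1)$ on $J$. The determinant is the product of these two variances, up to the bounded factors in (4).

(c) The density of $U$ is at most $(\det\Sigma)^{-1/2}e^{-\|u\|^2/6}$, and $1/\psi'(t)\le Ce^{|t|}$. ∎

Let $P$ and $\tilde P$ be the transition kernels of $\mathbf x\mapsto\psi(G(\mathbf x))$ and $\mathbf x\mapsto\psi(\tilde G(\mathbf x))$.

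**Lemma 2.** *Let $0<q<d$. There are $l_0$ and $C$ with the following property. If $l\ge l_0$, $h\ge0$, $n\ge2$, and $\mathbf U$ has law $\omega^nP^h$ or $\omega^n\tilde P^h$, then for $i\ne j$ and $t>0$*
$$\mathbb E\|U_i-U_j\|_1^{-q}\le C,\qquad \mathbb P(s_i(\mathbf U)\le t)\le Cn^dt^q.$$

*Proof.* Start from two points at distance $D$ and put $\beta=\sqrt{D+\delta}/D$, with $\delta=0$ for the exact chain. By Lemma 1(b,c), their images have joint density at most $C\beta$ in each of the $d$ independent coordinates. The new distance $D'$ thus satisfies $\mathbb P(D'\le t)\le\min\{1,C(\beta t)^d\}$. For $l\ge l_0$ it follows that
$$\mathbb E D'^{-q}\le C\beta^q\le C(D^{-q/2}+\delta^{q/2}D^{-q})\le\tfrac12D^{-q}+C.\tag{6}$$
The moment is finite at $h=0$, so the first claim follows.

For $h\ge1$, condition on the previous state, with distances $D_{ij}$. Since $\beta\le C/D$, a union bound in each coordinate gives
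$$\mathbb P(s_i\le t)\le\mathbb E\min\Big\{1,Ct\sum_{j\ne i}D_{ij}^{-1}\Big\}^d\le Ct^q\,\mathbb E\Big(\sum_{j\ne i}D_{ij}^{-1}\Big)^q\le Cn^{\max(q,1)}t^q.$$
For $h=0$ the probability is at most $\min\{1,Cnt\}^d\le(Cnt)^q$. ∎

## B Proof of Theorem 2

*Step 1: mixing of densities.* Let $P_2$ be the exact kernel on pairs of distinct points, and let $V=D^{-d/2}$. By (6), $P_2V\le V/2+C$. On a sublevel set of $V$ the correlation $e^{-\theta D}$ is bounded away from one, so the Gaussian transition densities have a common positive lower bound on a ball. Hence (F2) applies.

Let $\mu$ be a probability on $I^d$ with density at most $M$, and put $\nu=\mu-\omega$. Let $F$ be the composition of $L+1$ independent copies of $\psi\circ G$, and write $F_*$ for the image of a measure under $F$. Partition the unit cube into equal dyadic cubes $Q$ and set
$$\chi(x,y)=\sum_Q\mathbf 1_Q(x)\mathbf 1_Q(y)/|Q|.$$
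Since $\iint\chi=1$, Lemma 1(b,c) gives $P_2\chi\le CV$, whatever the size of the cubes. The measure $\nu\otimes\nu$ annihilates constants. Cauchy–Schwarz and (F2) therefore give
$$\mathbb E\Big(\sum_Q|F_*\nu(Q)|\Big)^2\le\iint P_2^{L+1}\chi\,d\nu\,d\nu\le C\rho^{2L}\iint V\,d|\nu|\,d|\nu|\le CM\rho^{2L}.$$
As the partition is refined, the sum increases to the total variation norm of $F_*\nu$. Thus
$$\mathbb E\,\mathrm{TV}(F_*\mu,F_*\omega)\le C\sqrt M\rho^L.\tag{7}$$

*Step 2: conditional independence.* Assume $s_*(\mathbf x)>0$. By Lemma 1(a), $K\succeq\lambda\,\mathrm{Id}$ with $\lambda=cs_*(\mathbf x)\le1$. So $G(\mathbf x)$ has the law of $(Z_i+\sqrt\lambda N_i)_{i\le n}$, where $Z$ is centred Gaussian with variances at most one and the $N_i$ are independent standard normal vectors. Given $Z$, the points $\psi(Z_i+\sqrt\lambda N_i)$ are independent. Their laws $\mu_i$ have densities at most $C\lambda^{-d/2}e^{\|Z_i\|_1}$.

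Given both $Z$ and $F$, the images of these points under $F$ are still independent. By (7),
$$\mathrm{TV}\big(P^{L+2}(\mathbf x,\cdot),\omega^nP^{L+1}\big)\le\sum_i\mathbb E\,\mathrm{TV}(F_*\mu_i,F_*\omega)\le Cn\rho^L\lambda^{-d/4}.$$
Apply this to $\mathbf x$ and $\mathbf x'$ with $L=H-2$, and use that $\psi$ is injective. The case $H=1$ holds after enlarging $C$. ∎

## C Proof of Theorem 1

**Lemma 3.** *Let $\mathrm{err}(\mathbf x)=\mathrm{TV}(P(\mathbf x,\cdot),\tilde P(\mathbf x,\cdot))$. If $\mathbf U\sim\omega^n\tilde P^h$, then $\mathbb E\,\mathrm{err}(\mathbf U)\lessapprox n^\gamma\delta$, uniformly in $h\ge0$ and $n\ge2$.*

*Proof.* We use Lemma 2 with $q$ arbitrarily close to $d$. The finitely many levels below $l_0$ are absorbed in the constant. The quantity $\mathrm{tr}(ARAR)$ is increasing in $A\succeq0$, so (F1) and Lemma 1(a) give
$$\mathrm{err}(\mathbf x)\le C\min\Big\{1,\Big(\sum_{i,j}\frac{R_{ij}^2}{s_is_j}\Big)^{1/2}\Big\}.\tag{8}$$
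If $d=1$, this is at most $C\min\{1,\sum_i\delta/s_i\}\le C\sum_{i\ne j}(\delta/|x_i-x_j|)^q$. Its expectation is at most $Cn^2\delta^q$, as required.

Let $d\ge2$. We first show that three given points of $\mathbf U$ share a cell with probability $\lessapprox\delta^2$. The set of triples sharing a cell has volume at most $Cl^{d-1}\delta^2$, which settles $h=0$.

For $h\ge1$, let $s$ be the value of $s_*$ for these three points alone at the previous step. Suppose $s\ge C_0\bar e$ with $C_0$ large. By (3) and Lemma 1(a), their $3\times3$ matrix $\tilde K$ has all eigenvalues at least $cs$. Its largest eigenvalue is at least $c$, by (2). So $\det\tilde K\ge cs^2$, and the next triple has density at most $Cs^{-d}$. By Lemma 2 with $n=3$, the probability of sharing a cell is at most
$$\mathbb P(s<C_0\bar e)+Cl^{d-1}\delta^2\,\mathbb E[s^{-d};\,s\ge C_0\bar e]\lessapprox\delta^d+\delta^2.$$

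Some cell therefore contains three of the $n$ points with probability $\lessapprox\min\{1,n^3\delta^2\}\le n^{3/2}\delta$. Otherwise each row of $R$ has at most $Cl^{d-1}$ non-zero entries. In that case (3), (8) and $2/(s_is_j)\le s_i^{-2}+s_j^{-2}$ give
$$\mathrm{err}\lessapprox\Big(\sum_i\min\{1,\delta^2/s_i^2\}\Big)^{1/2}.$$
For $t\ge\delta$, Lemma 2 gives $\mathbb P(s_i\le t)\lessapprox\min\{1,nt\}^2$. Hence
$$\mathbb E\min\{1,\delta^2/s_i^2\}=2\delta^2\int_\delta^\infty t^{-3}\,\mathbb P(s_i\le t)\,dt\lessapprox n^2\delta^2,$$
and Jensen's inequality finishes the proof. ∎

*Proof of part (a).* The distance increases with $n$ and the bound is trivial for $n>1/\delta$, so assume $2\le n\le1/\delta$. We have $\mathrm{TV}_H=\mathbb E\,\mathrm{TV}(P^H(\mathbf X,\cdot),\tilde P^H(\mathbf X,\cdot))$. Choose $L\le Cl$ with $n^{d+2}\rho^L\le\delta$. For $H>L$,
$$\tilde P^H-P^H=\sum_{h=H-L}^{H-1}\tilde P^h(\tilde P-P)P^{H-1-h}+(\tilde P^{H-L}-P^{H-L})P^L.$$
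By Lemma 3 the sum contributes $\lessapprox Ln^\gamma\delta$. Lemma 2 with $q=d/2$ gives $\mathbb Es_*^{-d/4}\le Cn^{d+1}$ for both chains at time $H-L$. By Theorem 2, the last term then contributes at most $Cn^{d+2}\rho^L\le C\delta$. For $H\le L$, start the sum at $h=0$ and omit the last term. Finally, $\delta\lessapprox1/m$ and $1/\delta\le2m$. ∎

*Proof of part (b).* We may assume $\epsilon<1/2$.

Let $d=1$. With probability tending to one, the two closest inputs are at distance $D\le n^{-2+\epsilon/2}=o(\delta)$. By (4), the difference of their outputs has variance $\asymp D$ under $g$, and at most $CD^2/\delta=o(D)$ under $\tilde g$. This separates the laws.

Let $d\ge2$, and let $\lambda_i\in[0,1]$ be the eigenvalues of $K^{-1/2}RK^{-1/2}$. The Hellinger affinity of $N(0,K)$ and $N(0,\tilde K)$ is
$$\prod_i(1-\lambda_i)^{1/4}(1-\lambda_i/2)^{-1/2}\le\exp\Big(-\sum_i\lambda_i^2/16\Big).$$
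It suffices to show that $\sum\lambda_i^2\to\infty$ in probability. Lowering $l$ increases $R$, so we may take $\delta\asymp n^{-3/2+\epsilon}$.

Apply (3) at the largest level whose grid has at most $n/8$ points. It writes $K$ as a matrix of rank at most $n/8$ plus a positive semidefinite matrix of trace at most $C(\log n)^{2d-2}$. Hence $v^TKv\le C(\log n)^{2d-2}\|v\|^2/n$ on a subspace of dimension at least $3n/4$.

Since $n\delta\to0$, with probability tending to one at least $n/2$ inputs are alone in their slab and lie in its middle three quarters. By (5), $v^TRv\ge c\delta\|v\|^2$ for vectors supported on those inputs. The two subspaces meet in dimension at least $n/4$. By the min–max principle, at least $n/4$ eigenvalues exceed $cn\delta/(\log n)^{2d-2}$. Thus $\sum\lambda_i^2\ge n^{2\epsilon-o(1)}$. ∎

## D Proof of Theorem 3

From now on $d=1$. Write $\|v\|_\alpha$ for the supremum norm plus the $\alpha$-Hölder seminorm. We use two regularity facts.

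**(R1)** For each $\beta<1/2$, the quantities $\|g\|_\beta$, $\|\tilde g\|_\beta$ and $\delta^{1-\beta}\mathrm{Lip}(\tilde g)$ are bounded by a finite random variable that does not depend on $l$. This follows from (4), since linear interpolation at most triples a Hölder seminorm.

**(R2)** Almost surely, $\psi\circ g$ maps laws with bounded density to laws with bounded density. Indeed, $g$ is a continuous semimartingale with quadratic variation $2\theta t$. Its occupation density is a multiple of its local time, which is bounded and compactly supported (Revuz and Yor, 1999, Chapter VI, §1).

### D.1 Doubling the Hölder Exponent

The sharp exponent comes from the following observation: shifting two nearby points by a common Gaussian amount doubles the smoothness of a product of functions of them.

**Lemma 4.** *Let $0<\alpha<1/2$, $0<\lambda\le1$ and $\|v_1\|_\alpha,\|v_2\|_\alpha\le1$. For a standard normal $Z$, the function $J(z)=\mathbb E[v_1(\sqrt\lambda Z)\,v_2(z+\sqrt\lambda Z)]$ satisfies $|J(z+s)-J(z)|\le C\lambda^{-\alpha}|s|^{2\alpha}$.*

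*Proof.* Let $A$ be $v_1$ times the $N(0,\lambda)$ density. Then
$$\|A(\cdot+s)-A\|_{L^1}\le|s|^\alpha+\min\{2,|s|/\sqrt\lambda\}\le3\lambda^{-\alpha}|s|^\alpha.$$
A change of variables gives
$$J(z+s)-2J(z)+J(z-s)=-\int\big(A(y+s)-A(y)\big)\big(v_2(z+y+s)-v_2(z+y)\big)\,dy.$$
So second differences of step $s$ are at most $3\lambda^{-\alpha}|s|^{2\alpha}$. Now iterate the identity
$$J(z+s)-J(z)=\tfrac12\big(J(z+2s)-J(z)\big)-\tfrac12\big(J(z+2s)-2J(z+s)+J(z)\big).$$
The remainder vanishes because $J$ is bounded, and the series converges because $2\alpha<1$. ∎

For the next lemma, divide $[0,L]$, where $3\le L\le6$, into grid intervals of length $\asymp\eta\le1$. Let $S\subset[1,L-1]$ be a union of grid intervals. Let $b$ be a Brownian bridge on $[0,L]$ that has been replaced by its linear interpolant on some grid intervals outside $S$. Let $\tilde b$ be obtained by interpolating on those in $S$ as well. Then $b-\tilde b$ is centred, independent of $\tilde b$, zero outside $S$, and of variance at most $C\eta$.

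**Lemma 5.** *Let $0<\alpha<1/2$ and $p\ge1$. There is a function $\Theta_p$ on $[0,L]^p$ with $\int\Theta_p^2\le C_p\eta^{1+2\alpha}$ such that, whenever $\|v_i\|_\alpha\le1$ for all $i$,*
$$\Big|\mathbb E\prod_{i=1}^pv_i(b(u_i))-\mathbb E\prod_{i=1}^pv_i(\tilde b(u_i))\Big|\le\Theta_p(u).$$

*Proof.* Let $\Delta_1\le\Delta_2$ be the two smallest of the distances $|u_i-u_j|$, $i<j$. Cap both at $1/4$, and give the value $1/4$ to either one that does not exist. We claim that
$$\Theta_p=C_p\,\Delta_2^{-\alpha}\,\eta\,(\Delta_1+\eta)^{\alpha-1}$$
has the stated properties.

*The integral.* Fix the pairs that attain $\Delta_1$ and $\Delta_2$. The second pair has an index outside the first. Integrating over that variable gives a constant, since $2\alpha<1$. What remains is at most $C_p\eta^2\int_0^\infty(s+\eta)^{2\alpha-2}ds\le C_p\eta^{1+2\alpha}$. A capped value replaces the corresponding factor by a constant, and $\eta^2\le\eta^{1+2\alpha}$.

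*Available shifts.* Let $C_1\eta\le\lambda\le1/4$ with $C_1$ large. Suppose the points indexed by a set $A$ have diameter at most $\lambda$, include a point of $S$, and are at distance at least $\lambda$ from all other points. Then
$$\mathrm{Cov}(\tilde b(u))\succeq c\lambda\,\mathbf 1_A\mathbf 1_A^T.\tag{9}$$
To see this, take a trapezoid $\varphi$ with corners at grid points and $\int\varphi'^2\le C/\lambda$. Choose it equal to one at the points of $A$, and zero at the other points and at $0$ and $L$. A Brownian bridge is $Z\varphi/\|\varphi'\|_{L^2}$, with $Z$ standard normal, plus an independent process. Interpolation leaves $\varphi$ unchanged, which proves (9).

*The bound.* If $\Delta_2<C_1\eta$, then $\Theta_p\ge2$ for $C_p$ large and there is nothing to prove. Otherwise group the indices into clusters. The closest pair is one cluster if $\Delta_1<1/4$, and all remaining clusters are singletons. Inequality (9) holds with $\lambda=\Delta_2$ for each cluster meeting $S$. If $\Delta_1\ge C_1\eta$, it also holds with $\lambda=\Delta_1$ for each single point in $S$.

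Averaging these at most $2p$ inequalities, we can write $\tilde b(u)$ in law as a sum of independent terms:

- a Gaussian vector;
- for each cluster meeting $S$, a common normal shift of variance $c_p\Delta_2$;
- if $\Delta_1\ge C_1\eta$, for each point in $S$, an individual normal shift of variance $c_p\Delta_1$.

Let $\Gamma(z)$ be $\prod_i v_i(z_i)$ averaged over the cluster shifts. It is a product over clusters of factors bounded by one. By Lemma 4, taking one function equal to $1$ for singletons, $\Gamma$ is $2\alpha$-Hölder with constant $C_p\Delta_2^{-\alpha}$ in the coordinates whose points lie in $S$. Adding $(b-\tilde b)(u)$ changes only those coordinates.

If $\Delta_1<C_1\eta$, the expectation therefore changes by at most $C_p\Delta_2^{-\alpha}\eta^\alpha$. If $\Delta_1\ge C_1\eta$, average $\Gamma$ over the individual shifts as well. Its second derivatives in those coordinates are then at most $C_p\Delta_2^{-\alpha}\Delta_1^{\alpha-1}$. Since $b-\tilde b$ is centred and independent, Taylor's formula bounds the change by $C_p\Delta_2^{-\alpha}\Delta_1^{\alpha-1}\eta$. Both bounds are at most $\Theta_p$. ∎

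### D.2 Replacing One Hidden Layer

**Lemma 6.** *Fix $0<\alpha<1/2$, $M$ and $\epsilon>0$. Let $U_1,\dots,U_n$ be i.i.d. on $I$ with density at most $M$, independent of $g$, and let $\Psi:\mathbb R\to\mathbb R$ satisfy $\|\Psi\|_\alpha\le M$. If $\delta\le n^{-2/(1+2\alpha)-\epsilon}$, then the distance in total variation between*
$$\big(U_i,\Psi(g(U_i))+\xi_i\big)_{i\le n}\quad\text{and}\quad\big(U_i,\Psi(\tilde g(U_i))+\xi_i\big)_{i\le n}$$
*tends to zero, uniformly in $\Psi$ and the density.*

*Proof.* By (4), the responses are $\Psi_{t_i}(B(t_i))+\xi_i$ or $\Psi_{t_i}(\tilde B(t_i))+\xi_i$, where $t_i=e^{2\theta U_i}$ and $\Psi_t(z)=\Psi(z/\sqrt t)$. Fix $0<\epsilon'<\min\{\epsilon/2,\alpha\}$ and put
$$r=n^{-(1+\epsilon')/(1+\alpha)},\qquad\eta=\delta/r,\qquad W=r^{\alpha/2}\log n.$$
Then $nr$ grows as a positive power of $n$, while
$$nrW^2=n^{-\epsilon'}\log^2n,\qquad \eta^{1+2\alpha}/r=\delta^{1+2\alpha}n^{2+2\epsilon'}\to0.\tag{10}$$

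*Step 1: independent blocks.* Cover the possible values of the $t_i$ by consecutive segments, each a union of grid intervals of total length between $r$ and $2r$. Add a spare segment at each end. Pass from $B$ to $\tilde B$ in three stages, interpolating on every third non-spare segment at each stage. It suffices to bound the effect of one stage.

A *block* consists of a segment treated at this stage and its two neighbours. The blocks have disjoint interiors. Condition on the $t_i$, and on the process at the block ends and outside the blocks. These have the same law before and after the stage, and given them the blocks are independent.

On a block with left end $a$, the process changes from $A(t)+\sqrt r\,b((t-a)/r)$ to $A(t)+\sqrt r\,\tilde b((t-a)/r)$. Here $A$ is a known affine function and $b,\tilde b$ are as in Lemma 5. Let $[z]$ denote $z$ clipped to $[-\log n,\log n]$. Clipping $b$ and $\tilde b$ in all blocks changes the laws by at most $Cr^{-1}e^{-c\log^2n}\to0$, so we do so.

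*Step 2: likelihood ratios.* For a point in the block put $u_i=(t_i-a)/r$ and
$$w_i(z)=\Psi_{t_i}\big(A(t_i)+\sqrt r\,[z]\big)-\Psi_{t_i}(A(t_i)),\qquad v_i(z)=e^{\xi_iw_i(z)-w_i(z)^2/2}-1.$$
Then $\|w_i\|_\alpha\le CW$, and $\|v_i\|_\alpha\le CWe^{|\xi_i|}$ for large $n$. Let $\mathbb P_0$ be the law under which the responses in the block are $\Psi_{t_i}(A(t_i))+\xi_i$. Relative to $\mathbb P_0$, the two likelihood ratios are
$$\Lambda=\mathbb E_b\prod_i\big(1+v_i(b(u_i))\big),\qquad\tilde\Lambda=\mathbb E_{\tilde b}\prod_i\big(1+v_i(\tilde b(u_i))\big).$$

Expand both products over subsets of indices. Each $v_i(z)$ has mean zero in $\xi_i$, so different subsets give orthogonal terms under $\mathbb P_0$. Now average over the design. There are at most $n^p$ subsets of size $p$, and each $u_i$ has density at most $Cr$ on $[0,L]$. Lemma 5 and the trivial bound give
$$\mathbb E\,\mathbb E_0(\Lambda-\tilde\Lambda)^2\le\sum_{p\ge1}(CnrW^2)^p\min\{1,C_p\eta^{1+2\alpha}\}\le C\eta^{1+2\alpha}+n^{-2}$$
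for large $n$. The last step uses (10), taking the second entry of the minimum for $p\le3/\epsilon'$ and the first for larger $p$.

*Step 3: Hellinger distance.* We have
$$\big(\sqrt\Lambda-\sqrt{\tilde\Lambda}\big)^2\le2(\Lambda-\tilde\Lambda)^2+\mathbf 1\{\Lambda<1/2\}.$$
Except with probability $e^{-nr}$, the block contains at most $Cnr$ points. In that case Jensen's inequality gives
$$\log\Lambda\ge\sum_i\xi_i\,\mathbb E_bw_i(b(u_i))-CnrW^2.$$
The sum is centred normal with variance at most $CnrW^2$, so $\mathbb P_0(\Lambda<1/2)\le\exp(-c/(nrW^2))$.

The expected squared Hellinger distance of a block is therefore at most $C\eta^{1+2\alpha}+Cn^{-2}$. Squared Hellinger distance is subadditive over the at most $C/r\le Cn$ independent blocks. The total tends to zero by (10), and hence so does the total variation distance. ∎

### D.3 Sufficiency

Let $m\ge n^{\gamma_H+\epsilon}$, so that $\delta\le n^{-\gamma_H-\epsilon}$. Replace the layers one at a time, from the last to the first. When replacing layer $h$, condition on all the other layers.

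The earlier layers are still exact. By (R2), the inputs $U_i$ of layer $h$ are i.i.d. with a density bounded by some finite $M$. Given $U_i$, the original input $X_i$ has the same law in both models and is independent of the responses. So it suffices to compare the laws of $(U_i,Y_i)_{i\le n}$.

If $h=H$, the responses are conditionally Gaussian with covariance $K+\sigma^2\mathrm{Id}$ or $\tilde K+\sigma^2\mathrm{Id}$. By (F1) the distance is at most $C\,\mathbb E\|R\|_F$. By (3), $\mathbb E\|R\|_F^2\le C\delta^2(n+Mn^2\delta)$, which tends to zero because $\gamma_H\ge2/3$.

If $h<H$, let $\Psi=\sigma^{-1}\tilde G^{(H)}\circ\psi\circ\cdots\circ\tilde G^{(h+1)}\circ\psi$. By (R1), $\|\Psi\|_\alpha$ is bounded uniformly in $l$ for every $\alpha<2^{1-H}\le1/2$. Choose $\alpha$ so close to $2^{1-H}$ that $2/(1+2\alpha)<\gamma_H+\epsilon/2$, and apply Lemma 6.

In both cases, dominated convergence removes the conditioning. ∎

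### D.4 Necessity

Let $m\le n^{\gamma_H-\epsilon}$, where we may assume $\epsilon<1/2$. Put $\alpha=2^{1-H}$, so that $\gamma_H=2/(1+2\alpha)$. Divide $I$ into $N=\lceil n^{\gamma_H-\epsilon/2}\rceil$ equal intervals $J$. Let $e_J$ equal $\sqrt N$ and $-\sqrt N$ on the two halves of $J$, and zero elsewhere. These functions are orthonormal in $L^2(\omega)$. Define
$$Q(F)=\sum_J\Big(\int Fe_J\,d\omega\Big)^2,\qquad\hat Q=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\sum_Je_J(X_i)e_J(X_j).$$

Given $F$ with $|F|\le M$, the statistic $\hat Q$ has mean $Q(F)$. The variance formula for U-statistics bounds its variance by $C_M(Q(F)/n+N/n^2)$. Also $\sqrt N/n\le CN^{-\alpha}n^{-\epsilon/4}$. By (R1), in both models
$$|\hat Q-Q|\le Q/2+O_P(N^{-\alpha}n^{-\epsilon/4}).\tag{11}$$
Below, bounds containing $n^{o(1)}$ hold in probability, uniformly in $J$.

*The DTMGP.* We have $1/\delta\le2Nn^{-\epsilon/2}$. By the Lipschitz bound in (R1), the first layer oscillates by at most $N^{-1/2}n^{-\epsilon/4+o(1)}$ on all the intervals $J$ simultaneously. Each later layer takes a square root of this bound, up to a factor $n^{o(1)}$. Since $Q$ is at most the largest squared oscillation,
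$$Q(\mathcal T^{(H)})\le N^{-\alpha}n^{-\epsilon\alpha/2+o(1)}.\tag{12}$$

*The DGP.* Fix $J$ and let $d\nu_0=\sqrt N e_J\,d\omega$. This signed measure has total mass zero and variation norm one. Let $\nu_h$ be its image under $\psi\circ f^{(h)}$, and put $t_h=N^{-2^{-h}}$. By (R1), $\nu_h$ is carried by an interval $[u_h,u_h+\ell_h]$ with $\ell_h\le t_hn^{o(1)}$.

We show by induction that $A_h=\int u\,d\nu_h(u)$ satisfies $|A_h|\ge t_hn^{-o(1)}$. For $h=0$, $|A_0|=|I|/(4N)$.

For the inductive step, consider the ramp $\varphi(u)=\min\{(u-u_h)_+,\ell_h\}$. It satisfies $\int\varphi\,d\nu_h=A_h$. Its squared norm in the reproducing kernel Hilbert space of $k$ is
$$\varphi(0)^2+\frac1{2\theta}\int_0^1(\varphi'+\theta\varphi)^2\le C\ell_h.$$
Given the first $h$ layers, $\int G^{(h+1)}d\nu_h$ is centred normal. By Cauchy–Schwarz in that space, its variance is at least $cA_h^2/\ell_h\ge t_hn^{-o(1)}$. Hence
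$$\Big|\int G^{(h+1)}d\nu_h\Big|\ge t_{h+1}n^{-o(1)}.\tag{13}$$
Taylor's formula and (R1) give
$$A_{h+1}=\psi'\big(G^{(h+1)}(u_h)\big)\int G^{(h+1)}d\nu_h+O\big(t_{h+1}^2n^{o(1)}\big).$$
The derivative $\psi'$ is bounded below on the range of $G^{(h+1)}$, so the induction closes.

Take $h=H-1$ in (13). By Markov's inequality, with probability tending to one the bound holds for at least half of the intervals $J$. Since $Q(f^{(H)})$ is the average over $J$ of $(\int f^{(H)}d\nu_0)^2$,
$$Q(f^{(H)})\ge N^{-\alpha}n^{-o(1)}.\tag{14}$$
By (11), (12) and (14), the event $\{\hat Q>N^{-\alpha}n^{-\epsilon\alpha/8}\}$ has probability tending to one under the DGP and to zero under the DTMGP. ∎
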